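\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Gaussian Correlation Inequalities for\\ Even Strongly Quasiconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $h$ be an even function on Euclidean space that is strongly quasiconvex
with modulus $\gamma$, possibly discontinuous. We prove that, in every
dimension, the probability density proportional to $e^{-h}$ gives each
symmetric convex set at least the mass that it has under the Gaussian measure of
covariance $\frac{27}{4\gamma}I$. The optimal covariance $\frac{1}{\gamma}I$ is
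obtained for sets that depend on two linear functionals, and for all symmetric
convex sets when the sublevel sets of $h$ are ellipsoids. Whether it holds in
general remains open.

\medskip

\noindent{\small \emph{Keywords}: Generalized convexity; Strong quasiconvexity;
Gaussian correlation inequality; Convex order}

\medskip

\noindent \textbf{Mathematics Subject Classification:} 26B25; 60E15; 52A40; 90C26.
\end{abstract}

\section{Introduction}

Let $\G_{\gamma}$ be the centered Gaussian measure on $\R^{n}$ with covariance
$\gamma^{-1}I$. For $h:\R^{n}\rightarrow\R\cup\{+\infty\}$ with
$0<\int e^{-h}<\infty$, let $\mu_{h}$ be the probability measure with density
proportional to $e^{-h}$. Royen's Gaussian correlation inequality \cite{Roy}
can be read as a theorem on strong convexity: if $h$ is even and strongly convex
with modulus $\gamma>0$, then
\begin{equation}
\mu_{h}(A)\geq\G_{\gamma}(A)\quad\text{for every convex set }A=-A.
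\label{gci}
\end{equation}
This is a counterpart for measures of the quadratic growth property. It contains
the inequalities of \v{S}id\'ak \cite{Sid} for slabs and of Pitt \cite{Pitt} for
planar sets. It also implies the even cases of the moment inequality of Brascamp
and Lieb \cite{BL} and of Harg\'e's comparison theorem for convex functions
\cite{Har}. Another proof and an extension to centered log-concave data are given
in \cite{Mil,NT}.

Strongly quasiconvex functions, which go back to Polyak \cite{P}, form a much
larger class (see the survey \cite{GLM}). Vladimirov, Nesterov and Chekanov
\cite{VNC} described the differentiable ones by the condition
\begin{equation}
h(y)\leq h(x)~\Longrightarrow~\langle\nabla h(x),x-y\rangle\geq
\frac{\gamma}{2}\norm{x-y}^{2}. \label{first}
\end{equation}
Hadjisavvas and Lara \cite{HL} gave a new proof and a version with Dini
derivatives, and they established quadratic growth without any continuity
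assumption. Both papers lose a factor $2$ in the sufficiency part; it is now
known that no loss occurs (see \cite{MHSL}).

When $h(x)=h(y)$, the conclusion of \eqref{first} is exactly the gradient
inequality of a strongly convex function. Thus $h$ behaves like a strongly convex
function along each single level set. We ask whether this is enough for
\eqref{gci}.

The usual way to apply Royen's theorem to a nonconvex $h$ is to express the
density $g=e^{-h+\gamma\norm{\cdot}^{2}/2}$ through products and mixtures of even
quasiconcave functions; see Sellke \cite{Sel1,Sel2} for this method and its
refinements. Such a $g$ is a mixture of indicator functions of symmetric convex
sets, hence of even log-concave functions. On the line this answers our
question, because $g$ is itself quasiconcave (see \eqref{radial} below). In the
plane the method already breaks down.

\begin{example}\label{ex}
On $\R^{2}$, let $V(x)=\frac12\norm{x}^{2}+\max\{|x_{1}|-1,0\}$ and
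$K=\{V\leq3\}$. Set $h=\frac12\norm{\cdot}^{2}$ on $K$ and $h=V$ outside $K$.
Then $h$ is even and strongly quasiconvex with modulus $1$. Indeed, the defining
inequality \eqref{sq} is clear for $x,y\in K$. For all other pairs it follows
from $h\leq V$ and $\max\{h(x),h(y)\}=\max\{V(x),V(y)\}$.

Here $g\leq1$, with equality exactly on $D=K\cup\{|x_{1}|\leq1\}$. Suppose that
$g$ agrees almost everywhere with a mixture $\tilde{g}=\int g_{\omega}\,d\pi
(\omega)$ of even log-concave functions, none of which vanishes almost
everywhere. Each $g_{\omega}$ is continuous and maximal at the origin, so
Fatou's lemma gives $\tilde{g}(0)=1$. Hence $\tilde{g}(x)=1$ if and only if
$g_{\omega}(x)=g_{\omega}(0)$ for almost all $\omega$, and the set of these $x$
is convex. But a convex set that contains almost all of $D$ contains the strip
$\{|x_{1}|<2\}$, and the part of this strip outside $D$ has positive measure.
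This is a contradiction.
\end{example}

We show that Gaussian comparison survives nevertheless. For every even strongly
quasiconvex $h$ with modulus $\gamma$, inequality \eqref{gci} holds with
$\frac{4}{27}\gamma$ in place of $\gamma$, whatever the dimension. Any modulus
below $\gamma$ can be used at the price of a dimension-free factor
(Theorem~\ref{th:main}). The exact inequality \eqref{gci} holds when $A$ depends
on two linear functionals, which extends the theorems of \v{S}id\'ak and Pitt,
and also when the sublevel sets of $h$ are ellipsoids (Theorem~\ref{th:exact}).
We then derive consequences for sums, for the convex order, and for functions
that are not even. We have not been able to decide whether the exact inequality
holds for all even strongly quasiconvex $h$ and all $A$ when $n\geq3$.

\section{Preliminaries}

The norm is always Euclidean, $|A|$ is the Lebesgue measure of $A$, and $d\sigma$
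is surface measure. A function $h:\R^{n}\rightarrow\R\cup\{+\infty\}$ is strongly
quasiconvex with modulus $\gamma>0$ when
\begin{equation}
h(x+\lambda(y-x))\leq\max\{h(x),h(y)\}-\frac{\gamma}{2}\lambda(1-\lambda)
\norm{x-y}^{2} \label{sq}
\end{equation}
for all $x,y\in\R^{n}$ and $\lambda\in[0,1]$. The case $\gamma=0$ is ordinary
quasiconvexity. A function given on a convex set is extended by $+\infty$. The
maximum of two functions that satisfy \eqref{sq} satisfies it too.

We write $\Q_{\gamma}(\R^{n})$ for the class of even functions that satisfy
\eqref{sq} and whose domain $\{h<+\infty\}$ has nonempty interior. Unless stated
otherwise, $\gamma>0$. For $h\in\Q_{\gamma}(\R^{n})$, the sublevel sets
$K_{t}=\{h\leq t\}$ are convex and symmetric about the origin, so $h$ is Lebesgue
measurable. Taking $y=-x$ in \eqref{sq} gives
\begin{equation}
h(sx)\leq h(x)-\frac{\gamma}{2}(1-s^{2})\norm{x}^{2},\qquad0\leq s\leq1,
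\label{radial}
\end{equation}
which is the counterpart for even functions of the inequality in
\cite[Theorem 4]{HL}. In particular $h\geq h(0)+\frac{\gamma}{2}\norm{\cdot}^{2}$,
so the sets $K_{t}$ are bounded and $\mu_{h}$ is well defined.

Two normalizations are available. A dilation of $\R^{n}$ makes $\gamma=1$. Also,
we may replace $h$ by its lower semicontinuous hull $\overline{h}$. Indeed,
\eqref{sq} passes to $\overline{h}$ by taking limits, and
$\{h\neq\overline{h}\}$ lies in the null set
$\bigcup_{t\in\mathbb{Q}}\partial K_{t}$.

We say that a set or a function on $\R^{n}$ has \emph{rank at most two} if it
depends only on the orthogonal projection onto some subspace of dimension at most
two.

Besides the Brunn--Minkowski inequality, Rademacher's theorem and the area formula
\cite{EG}, we need the fact that convolution preserves log-concavity \cite{Pre},
and the following two theorems.

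\begin{theorem}[Royen \cite{Roy}]\label{th:royen}
If $A,B\subseteq\R^{n}$ are symmetric and convex, then
$\G_{\gamma}(A\cap B)\geq\G_{\gamma}(A)\G_{\gamma}(B)$. Consequently, by
integration over superlevel sets,
$\int_{A}g\,d\G_{\gamma}\geq\G_{\gamma}(A)\int g\,d\G_{\gamma}$ for every even
log-concave $g$.
\end{theorem}

\begin{theorem}[Lata{\l}a and Oleszkiewicz \cite{LO}]\label{th:S}
Let $A\subseteq\R^{n}$ be symmetric and convex, and let $P=\{|x_{1}|\leq a\}$
satisfy $\G_{1}(P)=\G_{1}(A)$. Then $\G_{1}(sA)\leq\G_{1}(sP)$ for
$0<s\leq1$.
\end{theorem}

\section{Main Results}

The first theorem covers every dimension and every symmetric convex set.

\begin{theorem}\label{th:main}
Let $h\in\Q_{\gamma}(\R^{n})$ and let $A\subseteq\R^{n}$ be symmetric and convex.
\begin{enumerate}
\item[$(a)$] We have $\mu_{h}(A)\geq\G_{4\gamma/27}(A)$.

\item[$(b)$] If $\theta\in\,]0,1[$ and $q=\G_{\theta\gamma}(A)$, then
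\begin{equation}
\mu_{h}(A)\geq\frac{(1-\theta)q}{1-\theta q}. \label{odds}
\end{equation}
In particular, $\mu_{h}(A)\geq(1-\theta)q$ and
$1-\mu_{h}(A)\leq(1-q)/(1-\theta)$.

\item[$(c)$] We have $\mu_{h}(A)\geq\frac{2}{e(n+2)}\,\G_{\gamma}(A)$.
\end{enumerate}
\end{theorem}

Example~\ref{ex} excludes an exact decomposition of $e^{-h}$ with the same
modulus. We shall construct one that has a smaller modulus and is exact up to a
bounded factor. Its components come from the next lemma.

\begin{lemma}\label{lem:w}
Let $h\in\Q_{1}(\R^{n})$ be lower semicontinuous. There is a Borel function
$(t,x)\mapsto w_{t}(x)$, defined for $x\in K_{t}$, such that
$w_{t}+\frac12\norm{\cdot}^{2}$ is even and concave on $K_{t}$ and
\begin{equation}
0\leq w_{t}(x)\leq t-h(x). \label{w}
\end{equation}
\end{lemma}

\begin{proof}
Let $w_{t}(x)$ be the supremum of $\frac12\sum_{i}\lambda_{i}\norm{x_{i}-x}^{2}$
over all representations of $x$ as a convex combination
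$\sum_{i=1}^{m}\lambda_{i}x_{i}$ of points of $K_{t}$. Then $w_{t}\geq0$, and
$w_{t}(x)+\frac12\norm{x}^{2}=\sup\frac12\sum_{i}\lambda_{i}\norm{x_{i}}^{2}$ is
even and concave. For fixed $m$, compactness shows that the supremum is upper
semicontinuous in $(t,x)$. Hence $w$ is Borel.

To prove the upper bound, fix $t$, $x\in K_{t}$, $m$ and $\kappa>1$. Consider all
levels $s\leq t$ and all convex combinations $x=\sum_{i=1}^{m}\lambda_{i}x_{i}$
with $x_{i}\in K_{s}$. These data form a nonempty compact set. Choose them so as to
minimize
\[
\kappa s-\tfrac12 D,\qquad\text{where }D=\sum_{i}\lambda_{i}\norm{x_{i}-x}^{2}.
\]
We claim that $D=0$. Suppose that $D>0$. After merging and discarding points, we
may assume that the $x_{i}$ are distinct and the $\lambda_{i}$ are positive. For
small $\varepsilon>0$ and $j\neq i$, inequality \eqref{sq} shows that all the
points
\[
z_{ij}=x_{i}+\frac{2\varepsilon}{\norm{x_{j}-x_{i}}^{2}}(x_{j}-x_{i})
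\]
belong to $K_{s'}$, for some $s'=s-\varepsilon+O(\varepsilon^{2})$. Put
\[
d_{i}=\sum_{j}\lambda_{j}\norm{x_{j}-x_{i}}^{2}=\norm{x_{i}-x}^{2}+D,\qquad
\eta_{i}=\frac{2\varepsilon}{d_{i}}.
\]
Being convex, $K_{s'}$ also contains
\[
x_{i}'=\sum_{j\neq i}\frac{\lambda_{j}\norm{x_{j}-x_{i}}^{2}}{d_{i}}\,z_{ij}
=x+(1-\eta_{i})(x_{i}-x).
\]
Now $x$ is the convex combination of the $x_{i}'$ with weights proportional to
$\lambda_{i}/(1-\eta_{i})$. The corresponding value of $D$ is
\[
\frac{\sum_{i}\lambda_{i}(1-\eta_{i})\norm{x_{i}-x}^{2}}
{\sum_{i}\lambda_{i}/(1-\eta_{i})}
=D-\sum_{i}\lambda_{i}\eta_{i}d_{i}+O(\varepsilon^{2})
=D-2\varepsilon+O(\varepsilon^{2}).
\]
So $\kappa s-\frac12D$ changes by $(1-\kappa)\varepsilon+O(\varepsilon^{2})<0$,
which contradicts minimality.

Thus $D=0$, and the minimum equals $\kappa s\geq\kappa h(x)$. It follows that
$\kappa t-w_{t}(x)\geq\kappa h(x)$. Letting $\kappa\rightarrow1$ gives \eqref{w}.
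\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We may assume that $\gamma=1$ and that $h$ is lower semicontinuous.

$(b)$ Define
\[
\rho(x)=\int_{\R}e^{-t}\,e^{\theta w_{t}(x)}\mathbf{1}_{K_{t}}(x)\,dt.
\]
The integration runs over $t\geq h(x)$, so \eqref{w} yields
\begin{equation}
e^{-h}\leq\rho\leq\frac{e^{-h}}{1-\theta}. \label{sandwich}
\end{equation}
For each $t$, the function $e^{\theta w_{t}}\mathbf{1}_{K_{t}}$ is the product of
$e^{-\theta\norm{\cdot}^{2}/2}$ and an even log-concave function. Applying
Theorem~\ref{th:royen} and integrating in $t$, we get
$\int_{A}\rho\geq q\int\rho$. Equivalently,
$(1-q)\int_{A}\rho\geq q\int_{\R^{n}\setminus A}\rho$. By \eqref{sandwich},
\[
(1-q)\,\mu_{h}(A)\geq(1-\theta)\,q\,\bigl(1-\mu_{h}(A)\bigr),
\]
and this is \eqref{odds}.

$(a)$ Keep the notation of $(b)$, so that $q=\G_{1}(\sqrt{\theta}A)$. The cases
$q=0$ and $q=1$ are immediate. Otherwise write $q=p(a)$, where $a>0$ and
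$p(a)=\sqrt{2/\pi}\int_{0}^{a}e^{-u^{2}/2}du$. For every $a>0$ we have
$p(a)\leq a\sqrt{2/\pi}$ and $1-p(a)\leq e^{-a^{2}/2}$, whence
$p(a)(1-p(a))\leq ap'(a)$. This says that
\[
a\mapsto\frac{p(a)}{a(1-p(a))}
\]
is nondecreasing. Comparing its values at $(1-\theta)a$ and $a$, and using
Theorem~\ref{th:S} and \eqref{odds}, we obtain
\[
\G_{\theta(1-\theta)^{2}}(A)=\G_{1}\bigl((1-\theta)\sqrt{\theta}A\bigr)
\leq p\bigl((1-\theta)a\bigr)\leq\frac{(1-\theta)q}{1-\theta q}\leq\mu_{h}(A).
\]
The choice $\theta=\frac13$ gives $\theta(1-\theta)^{2}=\frac{4}{27}$.

$(c)$ A comparison of densities shows that $q\geq\theta^{n/2}\G_{1}(A)$. Apply
$(b)$ with $\theta=n/(n+2)$, for which $\theta^{n/2}\geq1/e$.
\end{proof}

The factor in \eqref{sandwich} blows up as $\theta\rightarrow1$, so this argument
cannot reach \eqref{gci}. The next theorem does so by a different route, which is
based on \eqref{first} and does not use Royen's theorem.

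\begin{theorem}\label{th:exact}
Let $h\in\Q_{\gamma}(\R^{n})$ and let $A\subseteq\R^{n}$ be symmetric and convex.
Then
\[
\mu_{h}(A)\geq\G_{\gamma}(A)
\]
in each of the following cases:
\begin{enumerate}
\item[$(a)$] $A$ has rank at most two (this is automatic if $n\leq2$);

\item[$(b)$] every sublevel set of $h$ with nonempty interior is a closed
ellipsoid.
\end{enumerate}
\end{theorem}

Equality holds for $h=\frac{\gamma}{2}\norm{\cdot}^{2}$, so the modulus is
optimal. The ellipsoids in $(b)$ need not be homothetic or have common axes. For
instance, $(b)$ applies to the ratio $\langle Px,x\rangle/(1+\langle Rx,x\rangle)$
restricted to its sublevel set of height $T>0$, where $R$ is positive semidefinite
and $P-TR$ is positive definite.

The proof needs two lemmas. The first is a form of \eqref{first} that makes sense
for discontinuous functions. It replaces $\nabla h$ by the outer unit normal $\nu$
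of $K_{t}$ and the speed $v$ at which $\partial K_{t}$ moves. For smooth $h$ one
has $v=1/\norm{\nabla h}$, while $v=0$ at a jump.

\begin{lemma}\label{lem:speed}
Let $h\in\Q_{1}(\R^{n})$ and $t_{0}=\inf\{t:|K_{t}|>0\}$, and suppose that $K_{t}$
is closed for $t>t_{0}$. There is a measurable function $v=v_{t}(x)\geq0$ such
that, for almost all $t>t_{0}$ and $\sigma$-almost all $x\in\partial K_{t}$,
\begin{equation}
\langle\nu(x),x-y\rangle\geq\frac{v}{2}\norm{x-y}^{2}\quad\text{for all }
y\in K_{t}. \label{speed}
\end{equation}
Moreover, every continuous $\psi\geq0$ satisfies
\begin{equation}
\int_{\R^{n}}\psi\,e^{-h}\,dx=\int_{t_{0}}^{\infty}e^{-t}\int_{\partial K_{t}}
\psi\,v\,d\sigma\,dt. \label{coarea}
\end{equation}
\end{lemma}

\begin{proof}
For $t\geq h(0)$ and a unit vector $u$, let $r(t,u)=\sup\{s\geq0:su\in K_{t}\}$.
By \eqref{radial}, the nondecreasing function $t\mapsto\frac12r(t,u)^{2}$ is
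$1$-Lipschitz and vanishes at $t=h(0)$. The sets $K_{t}$ with $t<t_{0}$ are null,
so by continuity $r(t_{0},u)=0$ for almost all $u$.

When $t$ stays in a compact subset of $]t_{0},\infty[$, the convex set $K_{t}$
lies between two fixed balls centered at the origin. Hence $r$ is locally
Lipschitz in $(t,u)$ for $t>t_{0}$, and so is the gauge
$j(t,x)=\norm{x}/r(t,x/\norm{x})$ for $x\neq0$. By the theorems of Rademacher and
Fubini and by homogeneity, for almost all $t>t_{0}$ the function $j$ is
differentiable at $(t,x)$ for almost all $x\in\partial K_{t}$. At such a point
$\nu=\nabla_{x}j/\norm{\nabla_{x}j}$, and we put
$v=-\partial_{t}j/\norm{\nabla_{x}j}\geq0$.

If $y\in K_{t}$ and $\lambda>0$ is small, then \eqref{sq} gives
\[
j\Bigl(t-\tfrac12\lambda(1-\lambda)\norm{x-y}^{2},\;x+\lambda(y-x)\Bigr)\leq1=j(t,x).
\]
Differentiation at $\lambda=0$ proves \eqref{speed}.

At $x=r(t,u)u$ we have $\partial_{t}j=-\partial_{t}r/r$ and, by Euler's identity,
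$\norm{\nabla_{x}j}^{-1}=\langle\nu,x\rangle$. Since
$\langle\nu,x\rangle\,d\sigma=r^{n}du$, it follows that
$v\,d\sigma=r^{n-1}\partial_{t}r\,du$. Polar coordinates now give
\[
\int_{K_{t}}\psi\,dx=\int_{\norm{u}=1}\int_{0}^{r(t,u)}\psi(su)s^{n-1}ds\,du
=\int_{t_{0}}^{t}\int_{\partial K_{\tau}}\psi\,v\,d\sigma\,d\tau .
\]
Multiply by $e^{-t}$ and integrate over $t>t_{0}$. As
$e^{-h}=\int e^{-t}\mathbf{1}_{K_{t}}dt$, the result is \eqref{coarea}.
\end{proof}

Strong convexity is preserved by sums and by passing to marginals of $e^{-h}$. The
second lemma shows that strong quasiconvexity has both properties up to mixtures,
with no loss in the modulus. We call a probability measure a
\emph{$\Q_{\gamma}$-mixture} if it is a mixture of measures $\mu_{H}$ with
$H\in\Q_{\gamma}$.

\begin{lemma}\label{lem:mix}
\begin{enumerate}
\item[$(a)$] If $h\in\Q_{\gamma}(\R^{n})$, then the marginal of $\mu_{h}$ on any
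nonzero subspace $E$ is a $\Q_{\gamma}$-mixture on $E$.

\item[$(b)$] Let $h_{1},\ldots,h_{m}$ be even and satisfy \eqref{sq} with moduli
$\gamma_{i}\geq0$. Suppose that $\gamma=\sum_{i}\gamma_{i}>0$ and that the domain
of $h=\sum_{i}h_{i}$ has nonempty interior. Then $\mu_{h}$ is a
$\Q_{\gamma}$-mixture.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case we write the unnormalized density as an integral of functions
$e^{-H_{c}}$, where $H_{c}$ is even and satisfies \eqref{sq}. Those $H_{c}$ whose
domain has empty interior carry no mass and can be discarded.

$(a)$ Assume that $E\neq\R^{n}$ and that $h$ is lower semicontinuous. For $y\in E$
and $c>0$, let
\[
K_{t}^{y}=\{z\in E^{\perp}:y+z\in K_{t}\},\qquad
H_{c}(y)=\inf\{t:|K_{t}^{y}|>c\},
\]
where volume is measured in $E^{\perp}$ and $\inf\emptyset=+\infty$. Then $H_{c}$
is even, $H_{c}\geq h(0)$, and
\[
\int_{E^{\perp}}e^{-h(y+z)}dz=\int_{\R}e^{-t}|K_{t}^{y}|\,dt
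=\int_{0}^{\infty}e^{-H_{c}(y)}dc.
\]
Let $t>\max\{H_{c}(y),H_{c}(y')\}$ and
$s=t-\frac{\gamma}{2}\lambda(1-\lambda)\norm{y-y'}^{2}$. By \eqref{sq},
\[
(1-\lambda)K_{t}^{y}+\lambda K_{t}^{y'}\subseteq K_{s}^{(1-\lambda)y+\lambda y'}.
\]
The Brunn--Minkowski inequality shows that the left-hand side has volume greater
than $c$. Hence $H_{c}((1-\lambda)y+\lambda y')\leq s$, so $H_{c}$ satisfies
\eqref{sq}.

$(b)$ By induction, it suffices to treat $m=2$ with $\gamma_{1}>0$. If
$\gamma_{2}=0$, let $H_{c}=h_{1}+c$ on $\{h_{2}\leq c\}$ and $H_{c}=+\infty$
elsewhere. If $\gamma_{2}>0$, let
\[
H_{c}=\max\Bigl\{\frac{\gamma}{\gamma_{1}}(h_{1}+c),\;
\frac{\gamma}{\gamma_{2}}(h_{2}-c)\Bigr\}.
\]
Either way $H_{c}$ satisfies \eqref{sq} with modulus $\gamma$, and
$\int_{\R}e^{-H_{c}}dc=e^{-h}$. To check this identity in the second case, fix $x$
with $h(x)<+\infty$. The two affine functions of $c$ meet at the height $h(x)$, so
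the integral equals $e^{-h(x)}(\gamma_{1}/\gamma+\gamma_{2}/\gamma)$.
\end{proof}

The proof of Theorem~\ref{th:exact} follows the scheme of Pitt \cite{Pitt}: a
Gaussian interpolation and then, in the plane, a study of the points where two
convex curves cross. The treatment of ellipsoids uses an idea of Fefferman, Jodeit
and Perlman \cite{FJP}. What makes these methods work here is that the required
inequality can be proved on each level set separately, using only \eqref{speed}.

\begin{proof}[Proof of Theorem \ref{th:exact}]
Let $\gamma=1$. In case $(a)$, Lemma~\ref{lem:mix}$(a)$ allows us to assume that
$n\leq2$, and then that $h$ is lower semicontinuous. If $n=1$, we are in case
$(b)$. So Lemma~\ref{lem:speed} applies, and either $n=2$ or the sets $K_{t}$,
$t>t_{0}$, are ellipsoids.

\emph{Step 1: reduction to one level.} For $\tau>0$, put
\[
f_{\tau}(x)=\int\mathbf{1}_{A}\bigl(e^{-\tau}x+\sqrt{1-e^{-2\tau}}\,z\bigr)\,d\G_{1}(z).
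\]
This function is even, log-concave and smooth. Its derivatives in $x$ are bounded,
locally uniformly in $\tau$, and
$\partial_{\tau}f_{\tau}=\Delta f_{\tau}-\langle x,\nabla f_{\tau}\rangle$. Since
$\partial A$ is null, $\int f_{\tau}\,d\mu_{h}$ tends to $\mu_{h}(A)$ as
$\tau\rightarrow0$. It tends to $\G_{1}(A)$ as $\tau\rightarrow\infty$. It is
therefore enough to show that $f=f_{\tau}$ satisfies
\begin{equation}
\int\bigl(\Delta f-\langle x,\nabla f\rangle\bigr)e^{-h}dx\leq0. \label{stein}
\end{equation}

As $f$ is quasiconcave,
\begin{equation}
f(y)\geq f(x)~\Longrightarrow~\langle\nabla f(x),y-x\rangle\geq0. \label{ae}
\end{equation}
The choice $y=-x$ shows that $\psi=-\langle x,\nabla f\rangle\geq0$. We apply
\eqref{coarea} to $\psi$, and we treat $\Delta f$ by writing
$e^{-h}=\int e^{-t}\mathbf{1}_{K_{t}}dt$ and using the divergence theorem. The
left-hand side of \eqref{stein} becomes
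\[
\int_{t_{0}}^{\infty}e^{-t}\int_{\partial K_{t}}J\,d\sigma\,dt,\qquad
\text{where }J=\langle\nu-vx,\nabla f\rangle .
\]
Fix $t>t_{0}$ such that \eqref{speed} holds almost everywhere on the boundary of
$K=K_{t}$. We shall prove that
\begin{equation}
\int_{\partial K}J\,d\sigma\leq0. \label{level}
\end{equation}

\emph{Step 2: ellipsoids.} Let $K=\{\langle Mx,x\rangle\leq1\}$ with $M$ positive
definite, so that $\nu=Mx/\norm{Mx}$. Let $\lambda_{1}$ be the least eigenvalue of
$M$, with unit eigenvector $u$. Using \eqref{speed} with the reflected point
$y=x-2\langle x,u\rangle u$, we find $v\leq\lambda_{1}/\norm{Mx}$ almost
everywhere. Since $\psi\geq0$, this gives $J\leq\langle N\nu,\nabla f\rangle$,
where $N=I-\lambda_{1}M^{-1}$ is positive semidefinite. Hence
\[
\int_{\partial K}J\,d\sigma\leq\operatorname{tr}\Bigl(N\int_{K}\nabla^{2}f\,dx\Bigr).
\]
The function $z\mapsto\int_{K}f(x+z)\,dx$ is even and log-concave, so it is maximal
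at $z=0$. Its Hessian there, namely $\int_{K}\nabla^{2}f\,dx$, is thus negative
semidefinite, and \eqref{level} follows.

\emph{Step 3: the plane.} Taking $y=-x$ in \eqref{speed} gives
$v\norm{x}^{2}\leq\langle\nu,x\rangle$. Therefore $J$ is bounded, and
\begin{equation}
\langle\nu-vx,\nu\rangle\geq1-\frac{\langle\nu,x\rangle^{2}}{\norm{x}^{2}}\geq0.
\label{normal}
\end{equation}
Let $F$ be the restriction of $f$ to $\partial K$, and let $F'$ be its derivative
with respect to counterclockwise arc length. Almost everywhere,
$F'=\langle\nabla f,(-\nu_{2},\nu_{1})\rangle$.

Where $F'=0$, we have $\nabla f=-b\nu$. Here $b\geq0$, because $\psi\geq0$ and
$\langle\nu,x\rangle>0$. So $J\leq0$ at these points, by \eqref{normal}. On the rest
of $\partial K$, the area formula gives
\begin{equation}
\int_{\{F'\neq0\}}J\,d\sigma=\int_{\R}\sum_{x\in F^{-1}(c)}\frac{J(x)}{|F'(x)|}\,dc .
\label{area}
\end{equation}
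Since $F$ is Lipschitz, for almost all $c$ the set $F^{-1}(c)$ is finite, and at
each of its points $\partial K$ has a tangent, \eqref{speed} holds and $F'\neq0$.
Fix such a $c$. Then $F-c$ changes sign at each of its zeros. The zeros therefore
split into pairs, which are the endpoints of the maximal arcs on which $F<c$. We
show that each pair makes a nonpositive contribution to \eqref{area}.

Let such an arc run counterclockwise from $\alpha$ to $\beta$, so that
$F'(\alpha)<0<F'(\beta)$. By symmetry, $F(-\alpha)=c$ and $F'(-\alpha)<0$. Hence
$-\alpha$ is neither a point of the arc nor equal to $\beta$, and the arc subtends
an angle less than $\pi$ at the origin. After a rotation,
\[
\alpha=(s,\alpha_{2}),\qquad\beta=(s,\beta_{2}),\qquad s>0,\qquad
\alpha_{2}<\beta_{2}.
\]

Consider the point $\alpha$. Since $\beta\in K$, we have $\nu_{2}\leq0$, and since
$f(\beta)=f(\alpha)$, relation \eqref{ae} gives $\partial_{2}f\geq0$. If $\nu_{2}$
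were zero, then $\langle\nu,\alpha\rangle>0$ would force $\nu=(1,0)$, and so
$F'(\alpha)=\partial_{2}f\geq0$, which is false. Thus $\nu_{2}<0$, and we can write
\[
\nabla f(\alpha)=-a\,(1,0)-b\,\nu .
\]
From $F'(\alpha)=a\nu_{2}$ and $\partial_{2}f=-b\nu_{2}$ we get
$a=|F'(\alpha)|/|\nu_{2}|$ and $b\geq0$. By \eqref{normal},
\[
\frac{J(\alpha)}{|F'(\alpha)|}\leq-\frac{\nu_{1}-vs}{|\nu_{2}|}.
\]
Now apply \eqref{speed} at $x=\alpha$ with $y=-\beta$. Here
$x-y=(2s,\alpha_{2}+\beta_{2})$, so
\[
2s\nu_{1}-(\alpha_{2}+\beta_{2})|\nu_{2}|\geq2vs^{2}.
\]
The last two inequalities imply
\[
\frac{J(\alpha)}{|F'(\alpha)|}\leq-\frac{\alpha_{2}+\beta_{2}}{2s}.
\]
Reflecting the whole configuration in the first coordinate axis exchanges the roles
of $\alpha$ and $\beta$, and gives
\[
\frac{J(\beta)}{|F'(\beta)|}\leq\frac{\alpha_{2}+\beta_{2}}{2s}.
\]
The two bounds add up to zero. This proves \eqref{level}, and with it the theorem.
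\end{proof}

\begin{remark}
Step 1 is valid in every dimension. So the exact inequality \eqref{gci} would hold
on all of $\Q_{\gamma}(\R^{n})$ if \eqref{level} were true for every symmetric
convex body $K$, every $v\geq0$ satisfying \eqref{speed} and every smooth even
log-concave $f$. We do not know whether this is so for $n\geq3$.
\end{remark}

A sum of strongly quasiconvex functions need not be quasiconvex. For Gaussian
comparison, however, the moduli add just as they do for strongly convex functions.
This also gives our results the form of correlation inequalities.

\begin{corollary}\label{cor:sum}
Let $h=\sum_{i}h_{i}$ and $\gamma=\sum_{i}\gamma_{i}$ be as in
Lemma~\ref{lem:mix}$(b)$. Then Theorems \ref{th:main} and \ref{th:exact}$(a)$ hold
for $h$. Moreover, for all symmetric convex sets $A$ and $B$,
\[
\mu_{h}(A\cap B)\geq\G_{4\gamma/27}(A)\,\mu_{h}(B),
\]
and for all symmetric convex sets $A_{1},\ldots,A_{k}$ of rank at most two,
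\[
\mu_{h}(A_{1}\cap\cdots\cap A_{k}\cap B)\geq
\G_{\gamma}(A_{1})\cdots\G_{\gamma}(A_{k})\,\mu_{h}(B).
\]
\end{corollary}

\begin{proof}
A lower bound for the measure of a fixed set passes to mixtures, so
Lemma~\ref{lem:mix}$(b)$ gives the first assertion. If $\mu_{h}(B)>0$, add one more
summand, of modulus zero, equal to $0$ on $B$ and to $+\infty$ elsewhere. This turns
$\mu_{h}$ into $\mu_{h}(\,\cdot\mid B)$ and proves the two inequalities, the second
one for $k=1$. Induction on $k$ completes the proof.
\end{proof}

Next come versions of Harg\'e's theorem and of the Brascamp--Lieb moment
inequality.

\begin{corollary}
Let $h$ and $\gamma$ be as in Corollary~\ref{cor:sum}, and let
$\varphi:\R^{n}\rightarrow\R$ be convex. Then
\[
\int\varphi\,d\mu_{h}\leq\int\varphi\,d\G_{4\gamma/27}.
\]
If $\varphi$ has rank at most two, the same holds with $\G_{\gamma}$. In particular,
the covariance matrix of $\mu_{h}$ is at most $\gamma^{-1}I$.
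\end{corollary}

\begin{proof}
All the measures are even, so we may replace $\varphi$ by its even part and assume
that $\varphi\geq\varphi(0)=0$. Write
$\int\varphi\,d\mu_{h}=\int_{0}^{\infty}(1-\mu_{h}\{\varphi\leq c\})\,dc$ and apply
Corollary~\ref{cor:sum} to the symmetric convex sets $\{\varphi\leq c\}$. For the
covariance, take $\varphi(x)=\langle u,x\rangle^{2}$.
\end{proof}

Finally, evenness can be dropped if one compares two points drawn from the same
sublevel set.

\begin{corollary}
Let $h:\R^{n}\rightarrow\R\cup\{+\infty\}$ be strongly quasiconvex with modulus
$\gamma>0$, with $0<\int e^{-h}<\infty$. Draw $T$ with density proportional to
$e^{-t}|K_{t}|$, and then draw $X$ and $X'$ independently and uniformly from $K_{T}$.
Both points have law $\mu_{h}$, and for every symmetric convex set $A$,
\[
\mathbb{P}\bigl(\tfrac12(X-X')\in A\bigr)\geq\G_{4\gamma/27}(A).
\]
If $A$ has rank at most two, the same holds with $\G_{\gamma}$.
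\end{corollary}

\begin{proof}
The laws of $X$ and $X'$ are identified by $e^{-h}=\int e^{-t}\mathbf{1}_{K_{t}}dt$.
Let $t_{0}=\inf\{t:|K_{t}|>0\}\geq-\infty$. By \eqref{sq}, a level set of $h$ meets
each line in at most two points, so $\{h\leq t_{0}\}$ is null. The pair $(X,X')$ has
density proportional to $\Psi(\max\{h(x),h(x')\})$, where
\[
\Psi(s)=e^{-s}\int_{0}^{\infty}\frac{e^{-u}}{|K_{s+u}|}\,du\quad(s>t_{0}),\qquad
\Psi(+\infty)=0.
\]
Given $\frac12(X+X')=z$, the vector $\frac12(X-X')$ therefore has law $\mu_{H}$, with
\[
H=-\log\Psi\circ h_{z},\qquad h_{z}(y)=\max\{h(z+y),h(z-y)\}.
\]
The function $h_{z}$ is even and satisfies \eqref{sq}, and $h_{z}\geq h(z)>t_{0}$ for
almost all $z$. Since $-\log\Psi(s)-s$ is nondecreasing, $H$ satisfies \eqref{sq} as
well. Hence the law of $\frac12(X-X')$ is a $\Q_{\gamma}$-mixture, and Theorems
\ref{th:main}$(a)$ and \ref{th:exact}$(a)$ apply to its components.
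\end{proof}

\end{document}
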